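# The limits of quadrature-based features: uniform lower bounds for kernel approximations of polynomial rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the uniform error of quadrature-based features in $\mathbb R^d$ can be lowered, by rules of higher degree or by any other approximation of rank $D$. Fix an integer $p\ge2$ and let $C_pd^{p-1}\le D\le c_pd^p$. For the Gaussian kernel on a ball of diameter $l\le2$, we show that the least error is $l^{2p}\sqrt{d/D}$, up to constants and powers of $\log(2D/d)$ that depend only on $p$. A quadrature rule with signed weights attains it. The lower bound allows nonlinear, discontinuous and indefinite features. In the same sense, the Monte Carlo rate $\sqrt{d/D}$ is optimal for the Gaussian kernel on any fixed ball and for the arc-cosine kernels of order 0 and 1 on the sphere, provided that $d$ is large and $D\ge d$ is polynomial in $d$.

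## 1 Introduction

A kernel machine becomes a linear model once its kernel is replaced by a short inner product,
$$k(x,y)\approx u(x)^\top v(y),\qquad u,v:\mathcal X\to\mathbb R^D.\tag{1}$$
Random Fourier Features [2] obtain such maps by sampling an integral of the form
$$k(x,y)=\mathbb E\,\phi(w^\top x)^\top\phi(w^\top y),\qquad w\sim\mathcal N(0,I_d).\tag{2}$$

Munkhoeva, Kapushev, Burnaev and Oseledets [1] placed this method in a hierarchy. Random Fourier Features are spherical-radial rules of degree $(1,1)$, orthogonal features have degree $(1,3)$, and their own features have degree $(3,3)$. They tested the last on the Gaussian kernel and two arc-cosine kernels. For uniform error $\varepsilon$ on a domain of fixed diameter, their bound requires $D$ of order $d\varepsilon^{-2}\log(1/\varepsilon)$, which improves on Monte Carlo only by a constant.

Does the rate improve further up the hierarchy? This is plausible, because a budget of order $d^{p-1}$ nodes pays for exactness up to degree $2p-1$. We answer the question for the uniform error at every polynomial budget, in high dimension. Our contributions are as follows.

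- We prove a lower bound for all approximations (1) of a dot-product kernel with nonnegative Taylor coefficients on the sphere. If the kernel is not a polynomial of degree below $q$, the error is at least of order $\sqrt{d/D}$, up to logarithms of $D/d$, throughout $d\le D\le cd^q$.
- We determine what a higher degree does buy. For the Gaussian kernel on a ball of diameter $l\le2$, each further power of $d$ in the budget gains a factor $l^2$, up to logarithms and away from the transition points. Signed quadrature achieves this gain.
- We prove an inequality that controls a tensor of any order through its expectations under couplings of Gaussian vectors. It is the main step of the lower bound.

## 2 Quadrature Rules and Low-Rank Features

The quantity we study is
$$E_D(k,\mathcal X)=\inf_{u,v:\mathcal X\to\mathbb R^D}\ \sup_{x,y\in\mathcal X}\big|k(x,y)-u(x)^\top v(y)\big|.$$
The two maps may differ, and they need not be measurable.

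### 2.1 Every rule has low rank

A rule with nodes $w_1,\dots,w_n$ and real weights $\omega_j$ approximates (2) by $\sum_j\omega_j\phi(w_j^\top x)^\top\phi(w_j^\top y)$. This has the form (1) with $D=n$ for the arc-cosine kernels. For the Gaussian kernel $e^{-|x-y|^2/2}$, where $\phi=(\cos,\sin)^\top$, it has $D=2n$.

Allowing $u\ne v$ covers negative weights, such as the one that the rule of degree $(3,3)$ can place at the origin. A lower bound on $E_D$ therefore applies to every realization of every rule. It also applies to sketches, Nyström approximations and learned features, when their error is measured on all of $\mathcal X$.

### 2.2 A rule for each power of the diameter

Let $p\ge2$, $D\ge4(2d+1)^{p-1}$ and $z=x-y$ with $|z|\le l$. Put
$$r(t)=\cos t-\sum_{s<p}\frac{(-1)^st^{2s}}{(2s)!}.$$
Then $e^{-|z|^2/2}=T(|z|^2)+\mathbb E\,r(w^\top z)$, where $T$ is a polynomial of degree $p-1$. We treat the first term by a sparse grid and the second by sampling.

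Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Set $b=l\sqrt{2\log(D/d)}$. Since $|r^{(j)}(t)|\le|t|^{2p-j}$ for $j\le2p$, the function $b^{-2p}r(bt)\chi(t)$ and its first four derivatives are bounded in terms of $p$. Fourier inversion gives
$$r(t)\chi(t/b)=b^{2p}\,\mathbb E\,\omega(\theta)\cos(\theta t/b),\qquad|\omega|\le C_p,\tag{3}$$
where $\theta$ has density proportional to $(1+|\theta|)^{-4}$.

**Explicit mapping.** Draw $n=\lfloor D/4\rfloor$ pairs $(\theta_j,w_j)$, with all variables independent. For a small $\delta>0$ set
$$\hat k(z)=T\Big(\sum_{i=1}^d\frac{2-2\cos\delta z_i}{\delta^2}\Big)+\frac{b^{2p}}n\sum_{j=1}^n\omega(\theta_j)\cos\frac{\theta_jw_j^\top z}{b}.\tag{4}$$
The first term is a combination of at most $(2d+1)^{p-1}$ cosines. Thus (4) is a signed rule with at most $D/2$ nodes, and its rank is at most $D$. It is biased, and its grid weights can be large. Its purpose is to show that the lower bound is nearly attained by quadrature.

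## 3 Error bounds

**Proposition 3.1.** *For every integer $p\ge2$ there is $c_p>0$ with the following property. Let $k(x,y)=\kappa(x^\top y)$, where $\kappa(t)=\sum_na_nt^n$, all $a_n\ge0$, $a_p>0$, and $L=\sum_{n\ge p}na_n<\infty$. If $d^{p-1}\le D\le c_pd^p$, then*
$$E_D(k,S^{d-1})\ \ge\ c_p\,a_p\sqrt{\frac dD}\ \log^{-3p}\Big(\frac{2LD}{a_pd}\Big).$$

The proof is in Appendices A and B. It first replaces arbitrary features by multilinear ones. After this step the error is no longer controlled at individual points. Only its averages are controlled, under joint laws of $(x,y)$ with prescribed marginals. The coupling inequality, Proposition A.1, shows that these averages still detect the factor $\sqrt d$.

For the Gaussian kernel the bound is matched by (4).

**Proposition 3.2.** *Let $k(x,y)=e^{-|x-y|^2/2}$, let $\mathcal X\subset\mathbb R^d$ be a closed ball of diameter $0<l\le2$, and let $p\ge2$. There are constants $c_p,C_p>0$, depending only on $p$, such that for $4(2d+1)^{p-1}\le D\le c_pd^p$,*
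$$\frac{c_p}{\log^{3p}(2D/d)}\ \le\ \frac{E_D(k,\mathcal X)}{l^{2p}\sqrt{d/D}}\ \le\ C_p\log^p(2D/d).$$
*A realization of the rule (4) satisfies the upper bound.*

For a fixed kernel and domain, the ranges for consecutive $p$ can be joined.

**Proposition 3.3.** *Let $q\ge2$ be an integer and let $k(x,y)=\kappa(x^\top y)$. Suppose that $\kappa$ has nonnegative summable Taylor coefficients and is not a polynomial of degree below $q$. There is $c=c(\kappa,q)>0$ such that for $d\le D\le cd^q$,*
$$E_D(k,S^{d-1})\ \ge\ c\sqrt{\frac dD}\ \log^{-3q}\Big(\frac{2D}d\Big).$$

Both statements are proved in Appendix C. Proposition 3.3 applies, with every $q$, to the three kernels of [1]:

- The Gaussian kernel on a sphere of radius $R$ has $\kappa(t)=e^{R^2(t-1)}$.
- The arc-cosine kernel of order 0 has $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$.
- The arc-cosine kernel of order 1 has $\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0$.

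For these kernels and for $(x^\top y)^q$, a standard random projection gives $E_D\le C\sqrt{d/D}$ when $D\ge d$ (Appendix C).

We can restate Proposition 3.3 in the form used in [1]. For $d$ large and $\varepsilon$ small, both in terms of $\kappa$ and $q$, uniform error $\varepsilon$ requires
$$D\ \ge\ c\,\min\Big\{d^q,\ \frac{d}{\varepsilon^2\log^{6q}(1/\varepsilon)}\Big\}.\tag{5}$$
Ranks $D<d$ are excluded here because $E_D\ge E_d$, which is bounded below. Hence, for the three kernels above, no method improves on $d/\varepsilon^2$ by more than a power of $\log(1/\varepsilon)$ while $1/\varepsilon$ is polynomial in $d$. For $(x^\top y)^q$, which has exact rank at most $d^q$, the least rank is $\min\{d^q,d/\varepsilon^2\}$ up to such factors.

## 4 Related work

Uniform upper bounds for Random Fourier Features are given in [2, 3, 4]. Other quadrature constructions appear in [5, 6, 7, 8]. The rule (4) combines familiar ingredients: sparse grids as in [5], a sampled correction as in [6], and Barron's sampling of a Fourier representation [9]. Outside quadrature, low ranks are obtained from polynomial expansions [10] and random embeddings [11].

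The closest lower bound we know is due to Chen and Phillips [12]. They apply Alon's theorem on perturbed identity matrices [13] to points at mutual distance $\sqrt{2\log(1/\varepsilon)}$. This gives nearly $d/\varepsilon^2$ features for the Gaussian kernel, but the diameter must grow as $\varepsilon\to0$. Mahabadi, Silwal and Wagner [14] use the same theorem for pointwise guarantees.

On a fixed domain, one can apply Alon's theorem to $(x^\top y)^p$ with points whose inner products are at most $\varepsilon^{1/p}$. The result is about $d\varepsilon^{-2+2/p}$. This approaches the right exponent for large $p$, but leaves a polynomial gap for each fixed $p$. Bound (5) closes that gap, which is what the dependence on the diameter in Proposition 3.2 requires.

In degree two, if one map is required to be bilinear, the corresponding question concerns Gelfand numbers of Schatten class embeddings, studied in [15, 16]. Here the degree is arbitrary and neither map has any structure.

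Several steps of our proof are borrowed. The extraction of the multilinear part follows Pisier's approach to $K$-convexity and uses his regular ellipsoids [17]. Lemma B.1 is a dual form of the noncommutative Khintchine inequality of Haagerup and Pisier [18], and we include a truncation proof in the manner of [19]. The trace argument is of the kind used in [13]. Contracting a group of modes into one was suggested by the Gomory–Hu construction [20]. To our knowledge, Proposition A.1 and its application to kernels are new.

## 5 Conclusion

In high dimension and at polynomial budgets, raising the degree of a rule cannot improve the uniform rate $\sqrt{d/D}$ for the Gaussian and arc-cosine kernels, apart from logarithms. Nor can any other features. On small balls, larger budgets gain powers of the diameter for the Gaussian kernel, and signed quadrature realizes this gain up to logarithms.

We do not know whether the logarithms can be removed. Our constants deteriorate quickly with $p$, so we make no claim about superpolynomial $D$. The bounds concern the whole domain, and a small dataset can be easier to approximate.

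## References

[1] M. Munkhoeva, Y. Kapushev, E. Burnaev, I. Oseledets. Quadrature-based features for kernel approximation. NeurIPS, 2018.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[3] D. Sutherland, J. Schneider. On the error of random Fourier features. UAI, 2015.

[4] B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. NIPS, 2015.

[5] T. Dao, C. De Sa, C. Ré. Gaussian quadrature for kernel features. NIPS, 2017.

[6] F. Liu, X. Huang, Y. Chen, J. Suykens. Towards a unified quadrature framework for large-scale kernel machines. arXiv:2011.01668.

[7] A. Belhadji, Q. J. Zhu, Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.

[8] A. Cloninger, Q. T. Le Gia, H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553.

[9] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 1993.

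[10] R. Wang, Y. Li, E. Darve. On the numerical rank of radial basis function kernels in high dimension. arXiv:1706.07883.

[11] S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.

[12] D. Chen, J. Phillips. Relative error embeddings for the Gaussian kernel distance. arXiv:1602.05350.

[13] N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. 18, 2009.

[14] S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

[15] A. Hinrichs, J. Prochno, J. Vybíral. Gelfand numbers of embeddings of Schatten classes. arXiv:2011.06554.

[16] J. Prochno. Gelfand numbers of Schatten class embeddings in the quasi-Banach range. arXiv:2611.08448.

[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.

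[18] U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. Duke Math. J. 71, 1993.

[19] U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. J. Funct. Anal. 250, 2007.

[20] R. Gomory, T. C. Hu. Multi-terminal network flows. J. SIAM 9, 1961.

[21] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[23] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

# Appendix

## A Proof of Proposition 3.1

### A.1 Couplings and flattenings

Let $Z\in\bigotimes_{i\in V}\mathbb R^{m_i}$, and call the elements of $V$ *modes*. For $S\subset V$, the *flattening* $Z_S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the rest. We write $\|Z\|_S$ for its operator norm and $\|Z\|_{S,1}$ for its nuclear norm. The Frobenius norm is $\|Z\|_2$. Thus $\|Z\|_S=\|Z\|_{S^c}\le\|Z\|_2$.

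Suppose the modes are colored. A *coupling* is a joint law of standard Gaussian vectors $g_i\in\mathbb R^{m_i}$ under which the vectors of each single color are mutually independent. Its *moment* is $\mathbb E\bigotimes_ig_i$. Define
$$\eta(\Delta)=\sup_{\text{couplings}}\Big|\Big\langle\Delta,\ \mathbb E\bigotimes_ig_i\Big\rangle\Big|.$$

**Proposition A.1 (coupling inequality).** *Let there be $n$ modes and at least two colors, and let $N\ge\max(3,\prod_im_i)$. If $\|Z\|_I\le1$ for every nonempty monochromatic set $I$, then for every $\Delta$,*
$$|\langle\Delta,Z\rangle|\le C_n\Lambda\,\eta(\Delta),\qquad\Lambda=(\log N)^{(n-2)/2}.$$
*For two colors with two modes each, one may take $\Lambda=1$.*

We prove this in Appendix B. The dual of a maximum of norms is the infimal convolution of their duals. Hence the proposition gives a decomposition over nonempty monochromatic sets,
$$\Delta=\sum_IT^I,\qquad\sum_I\|T^I\|_{I,1}\le C_n\Lambda\,\eta(\Delta).\tag{6}$$

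### A.2 Restriction to a product of spheres

In the rest of Appendix A, constants depend only on $p$. Rescale so that $L=1$, and put $m=\lfloor d/p\rfloor$. If $c_p$ is small enough, the range of $D$ implies
$$m\ge\max\{3,d/(2p)\},\qquad m^{p-1}\le D\le2^{-p-1}m^p.$$
Assume that $u,v$ have uniform error at most $\varepsilon\in(0,1]$.

Embed $\Omega=(S^{m-1})^p$ in $S^{d-1}$ by $x\mapsto(x_1,\dots,x_p)/\sqrt p$, padding with zeros. For a function $f$ on $\Omega$, let
$$f^\circ(x)=2^{-p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\,f(s_1x_1,\dots,s_px_p).$$
Applying this operation to $k$ in its first argument gives
$$K(x,y)=\sum_{\alpha_1,\dots,\alpha_p\text{ odd}}b_\alpha\prod_i(x_i^\top y_i)^{\alpha_i},$$
where
$$b_\alpha\ge0,\qquad b_{(1,\dots,1)}=a_p\,p!/p^p,\qquad\sum_\alpha|\alpha|b_\alpha\le1.$$
So $K$ is odd in every block and 1-Lipschitz in each argument, for the Euclidean metric on $\Omega\subset\mathbb R^{mp}$. Also $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a Hilbert-valued map with $|\Phi|\le1$ and $\Phi^\circ=\Phi$. After replacing $u$ by $u^\circ$, we have $|u^\top v-K|\le\varepsilon$ on $\Omega^2$.

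### A.3 Bounded features

**Lemma A.2.** *There are Borel maps $\tilde u,\tilde v:\Omega\to\mathbb R^D$, odd in every block, with $|\tilde u|,|\tilde v|\le CD/(m\varepsilon^2)$ and the following property. For every random pair $(x,y)$ whose marginals are uniform on $\Omega$,*
$$\mathbb E\,|\tilde u(x)^\top\tilde v(y)-K(x,y)|\le C\varepsilon.$$

*Proof.* We use two published facts, both with absolute constants.

- Every symmetric convex body in $\mathbb R^D$ has an invertible linear image $B$ such that, for all $t\ge1$, both $B$ and its polar can be covered by at most $e^{CD/t}$ Euclidean balls of radius $t$ [17, Chapter 7].
- Every 1-Lipschitz $f$ on $\Omega$ satisfies $\mathbb P(f\le\mathbb Ef-s)\le e^{-cms^2}$ for $s\ge0$ [21, Chapter 5].

By passing to a minimal factorization, assume that the values of $u$ and those of $v$ both span the feature space. Since $|u^\top v|\le2$, the closed symmetric convex hull of $u(\Omega)$ is a convex body whose polar contains $v(\Omega)/2$. Apply the first fact with $t=C'D/(m\varepsilon^2)$, changing coordinates in a way that preserves $u^\top v$. For large $C'$, the sets $u(\Omega)$ and $v(\Omega)$ are each covered by at most $e^{m\varepsilon^2}$ balls of radius $2t$.

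The preimage $X$ of one of these balls under $u$ has a closure of measure at least $e^{-m\varepsilon^2}$. The second fact, with $f=\operatorname{dist}(\cdot,X)$ and $s=\mathbb Ef$, gives $\mathbb Ef\le C\varepsilon$. Let $\pi(x)$ be the first nearest point to $x$ in a finite, ordered $\varepsilon$-net of $X$ contained in $X$. Then $\mathbb E|x-\pi(x)|\le C\varepsilon$. Construct $\pi'$ from $v$ in the same way. We have
$$|u(\pi x)^\top v(\pi'y)-K(x,y)|\le\varepsilon+|x-\pi x|+|y-\pi'y|.$$

Take $\tilde u=(u\circ\pi)^\circ$ and $\tilde v=(v\circ\pi')^\circ$. The operation $f\mapsto f^\circ$ annihilates the centers of the two balls, so both maps are bounded by $2t$. Sign changes preserve uniform marginals, and averaging the last display over them gives the claim. ∎

### A.4 The multilinear part

Regard an $m^p\times m^p$ matrix as a tensor with $p$ row modes of one color and $p$ column modes of another.

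**Lemma A.3.** *There are a matrix $G$ of rank at most $D$ and a number $\tau\ge ca_p$ such that $\Delta=G-\tau m^{-p}I$ satisfies*
$$\eta(\Delta)\le C\varepsilon\log^{2p}\frac{2D}{m\varepsilon}.$$

*Proof.* View $\tilde u,\tilde v,\Phi$ as functions of a standard Gaussian $g=(g_1,\dots,g_p)$, through $x_i=g_i/|g_i|$. Let $u_j,v_j,\Phi_j$ be their Hermite components of degree $j$. By oddness, these vanish for $j<p$ and are multilinear for $j=p$. Write $g^\otimes=g_1\otimes\dots\otimes g_p$. Then
$$u_p(g)^\top v_p(h)=(g^\otimes)^\top Gh^\otimes,\qquad\operatorname{rank}G\le D.$$

The matrix of $\langle\Phi_p(g),\Phi_p(h)\rangle$ is $\mathbb E[K\,g^\otimes(h^\otimes)^\top]$, with $g,h$ independent. By rotation invariance, for odd $a$,
$$\mathbb E\big[(x_i^\top y_i)^ag_ih_i^\top\big]=\frac{(\mathbb E|g_i|)^2}{m}\,\mathbb E(x_i^\top y_i)^{a+1}\,I.$$
The scalar is nonnegative, and for $a=1$ it is at least $2/(\pi m)$. So that matrix is $\tau m^{-p}I$ with $\tau\ge(2/\pi)^pb_{(1,\dots,1)}$.

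Now fix any coupling $(g,h)$ and set
$$F(\rho)=\sum_{i,j}\rho^{i+j}\,\mathbb E\big[u_i(g)^\top v_j(h)-\langle\Phi_i(g),\Phi_j(h)\rangle\big].$$
By Cauchy–Schwarz, each coefficient of this power series has absolute value at most $C(D/(m\varepsilon^2))^2$. By Mehler's formula, $F(\rho)$ is the expectation of $\tilde u^\top\tilde v-K$ at
$$\big(\rho g+\sqrt{1-\rho^2}\,g',\ \ \rho h+\sqrt{1-\rho^2}\,h'\big),$$
where $g',h'$ are new independent standard Gaussians. Lemma A.2 gives $|F(\rho)|\le C\varepsilon$ for $|\rho|\le\frac12$.

Truncate $F$ at degree $J=\lceil C\log(2D/(m\varepsilon))\rceil\ge2p$. The resulting polynomial is still bounded by $C\varepsilon$ on $[-\frac12,\frac12]$. Bernstein's inequality, applied $2p$ times on nested intervals, bounds its coefficient of $\rho^{2p}$ by $CJ^{2p}\varepsilon$. That coefficient is $\mathbb E\,(g^\otimes)^\top\Delta h^\otimes$. ∎

### A.5 Comparing trace and rank

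Write $\eta=\eta(\Delta)$ and decompose $\Delta$ as in (6). For each of the $2p$ singletons $I$, select the leading $j=\lfloor m/(4p)\rfloor$ left singular vectors of the flattening of $T^I$ along $I$. Let $P_0$ be the orthogonal projection of $\mathbb R^m$ onto the orthogonal complement of all selected vectors. Its rank is at least $m/2$. Put $P=P_0^{\otimes p}$.

If $I$ is a singleton and $\sigma_i$ are the singular values of that flattening, then
$$\|PT^IP\|_2\le\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}\le\frac{\|T^I\|_{I,1}}{\sqrt{j+1}}.$$

If $|I|\ge2$, consider a unit tensor whose flattening along $I$ has rank one. Because $I$ is monochromatic, this tensor has rank at most $m^{p-2}$ as an $m^p\times m^p$ matrix. Its nuclear norm $\|\cdot\|_1$ as such a matrix is therefore at most $m^{(p-2)/2}\le\sqrt{D/m}$.

Collecting the two kinds of terms gives
$$PGP=\tau m^{-p}P+H+R,\qquad\|H\|_2\le\frac{C\Lambda\eta}{\sqrt m},\qquad\|R\|_1\le C\Lambda\eta\sqrt{\frac Dm}.$$

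The matrix $P$ is the moment of a coupling: take independent Gaussian pairs $(g_i,h_i)$ with cross-covariance $P_0$. Hence $\operatorname{tr}(PGP)\ge2^{-p}\tau-\eta$. On the other hand, let $\Pi$ be the orthogonal projection onto the column space of $PGP$. Then
$$\operatorname{tr}(PGP)=\operatorname{tr}(\Pi PGP)\le\tau m^{-p}D+\sqrt D\,\|H\|_2+\|R\|_1.$$
Since $D\le2^{-p-1}m^p$, these inequalities and Lemma A.3 yield
$$a_p\le C\Lambda\sqrt{\frac Dd}\ \varepsilon\log^{2p}\frac{2D}{m\varepsilon}.\tag{7}$$

Let $\mathcal L=\log(2D/(a_pd))$. It exceeds 1, because $a_p\le1/p$. For $p=2$ we have $\Lambda=1$. For $p\ge3$ we have $m\le D/d$, so $\Lambda\le C\mathcal L^{p-1}$.

Suppose now that the error is at most $\varepsilon=\gamma a_p\sqrt{d/D}\,\mathcal L^{-3p}$ for some $0<\gamma<1$. The logarithm in (7) is then at most $C\mathcal L\log(e/\gamma)$, and (7) gives $1\le C\gamma\log^{2p}(e/\gamma)$. This fails for a sufficiently small $\gamma=\gamma(p)$, which proves Proposition 3.1. ∎

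## B Proof of the coupling inequality

In this appendix, constants depend only on the number $n$ of modes.

### B.1 One pair of modes

**Lemma B.1.** *Let $a,b$ be modes of different colors. If $\|Z\|_S\le1$ whenever $a\in S$ and $b\notin S$, then $Z/C$ is the moment of a coupling. The coupling can be chosen to depend measurably on $Z$.*

*Proof.* Let $U=V\setminus\{a,b\}$, and let $(g_i)_{i\in U}$ be independent standard Gaussians. Contracting $Z$ with them gives a random $m_a\times m_b$ matrix $X$.

In Gaussian $L^2$, multiplication by a coordinate equals $\partial+\partial^*$, and operators belonging to different modes commute. So multiplication by $X$ equals
$$\sum_{J\subseteq U}\nabla_J^*\,Z_{\{a\}\cup J}\,\nabla_{U\setminus J},$$
where $\nabla_J$ takes one gradient in each mode of $J$. On vector-valued polynomials of degree at most $j$, a gradient and its adjoint have $L^2$ norm at most $\sqrt{j+1}$. It follows that multiplication by $X$ has norm at most $C$ on polynomials of degree at most $2n$. The same holds for $X^\top$.

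Let $X'$ be the part of the singular value decomposition of $X$ with singular values above a threshold $\lambda$. Then $|X'w|\le|X^\top Xw|/\lambda$ for every vector $w$. Put $Z'=\mathbb E[X'\otimes\bigotimes_{i\in U}g_i]$.

Let $S=\{a\}\cup J$ with $J\subseteq U$, and take unit tensors $\alpha$ on $S$ and $\beta$ on $S^c$. Contracting them with the $g_i$ gives vector-valued polynomials $\alpha(g),\beta(g)$ of unit $L^2$ norm. Hence
$$|\langle Z',\alpha\otimes\beta\rangle|=|\mathbb E\,\alpha(g)^\top X'\beta(g)|\le\frac{\|X^\top X\beta(g)\|_{L^2}}\lambda\le\frac12$$
for a large enough constant $\lambda$.

Thus $Z=\mathbb E[(X-X')\otimes\bigotimes_Ug_i]+Z'$, where $\|X-X'\|\le\lambda$ and $2Z'$ again satisfies the hypothesis. Iterating and summing the geometric series, we obtain a random matrix $M$ with
$$\|M\|\le2\lambda,\qquad Z=\mathbb E\Big[M\otimes\bigotimes_{i\in U}g_i\Big].$$

Given $(g_i)_{i\in U}$, draw $(g_a,g_b)$ jointly Gaussian with standard marginals and cross-covariance $M/(2\lambda)$. Each of $g_a,g_b$ is then independent of $(g_i)_{i\in U}$. So this law is a coupling, and its moment is $Z/(2\lambda)$. Every step of the construction is measurable in $Z$. ∎

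Applying the lemma to $\Delta/\|\Delta\|_2$ gives
$$\|\Delta\|_2\le C\eta(\Delta).\tag{8}$$

### B.2 Splitting along a set of modes

Fix a nonempty proper set $S\subset V$. Let $Z=\sum_k\sigma_kP_k\otimes Q_k$ be the singular value decomposition of $Z_S$. Introduce a new mode $*$, indexed by those $k$ with $\sigma_k>1$, and define
$$Z^+=\sum_{\sigma_k>1}\sigma_kP_k\otimes Q_k,\qquad Y=\sum_{\sigma_k>1}\sigma_kP_k\otimes e_k,\qquad W=\sum_{\sigma_k>1}e_k\otimes Q_k.$$
The modes of $Y$ are $S\cup\{*\}$, and those of $W$ are $\{*\}\cup S^c$. Their contraction over $*$ is $Z^+$. Clearly $\|W\|_{\{*\}}\le1$ and $\|Z-Z^+\|_S\le1$.

**Lemma B.2.** *Let $F$ be a nonempty proper subset of $V$.*

1. *If $F\subseteq S$, then $\|Y\|_F\le\|Z\|_F$ and $\|Z^+\|_F\le\|Z\|_F$.*
2. *If $F\subseteq S^c$, then $\|W\|_F\le\|Z\|_F$ and $\|Z^+\|_F\le\|Z\|_F$.*
3. *If $S\setminus F$ and $F\setminus S$ are nonempty, then $\|Z^+\|_F\le\|Z\|_{S\setminus F}\,\|Z\|_{F\setminus S}$.*

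*Proof.* Both $Y$ and $Z^+$ arise from $Z$ by applying an operator of norm at most 1 to the modes in $S^c$. If $F\subseteq S$, this multiplies $Z_F$ on the right by a matrix of norm at most 1, which proves (1).

Similarly, $W$ and $Z^+$ arise from operators of norm at most 1 on the modes in $S$. For $W$ the operator is $\sum_{\sigma_k>1}\sigma_k^{-1}e_kP_k^\top$. This proves (2).

For (3), view $Y$ as a map from the modes $S\setminus F$ to the modes $(S\cap F)\cup\{*\}$. View $W$ as a map from $\{*\}\cup(S^c\setminus F)$ to $F\setminus S$. The flattening of $Z^+$ along $F$ is the composition $(I\otimes W)(Y\otimes I)$. Its norm is at most $\|Y\|_{S\setminus F}\|W\|_{F\setminus S}$, and (1) and (2) finish the proof. ∎

This already settles the last assertion of Proposition A.1. Let the color classes be $\{a_1,a_2\}$ and $\{b_1,b_2\}$, and take $S=\{a_1,b_1\}$. By Lemma B.2, $\|Z^+\|_F\le1$ for all singletons and for $F=\{a_1,a_2\}$ and $F=\{a_1,b_2\}$. So Lemma B.1 applies to $Z^+$ with the pair $(a_1,b_1)$.

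The tensor $(Z-Z^+)/2$ has norm at most 1 along all singletons, along $\{a_1,a_2\}$ and along $S$. So Lemma B.1 applies to it with the pair $(a_1,b_2)$. Hence $|\langle\Delta,Z\rangle|\le C\eta(\Delta)$.

### B.3 Induction on the number of modes

For $n=2$, Proposition A.1 follows from Lemma B.1. Let $n\ge3$, and assume the proposition for fewer modes and all colorings with at least two colors.

Call a family $\mathcal F$ of nonempty proper subsets of $V$ *admissible* if it contains all nonempty monochromatic sets and is closed under taking nonempty subsets. Put
$$\mu(\mathcal F)=\sup\{|\langle\Delta,Z\rangle|:\ \|Z\|_F\le1\text{ for all }F\in\mathcal F\}.$$
We must bound $\mu$ on the smallest admissible family. If $\mathcal F$ contains every nonempty proper subset, Lemma B.1 gives $\mu(\mathcal F)\le C\eta(\Delta)$.

Otherwise, choose an inclusion-minimal nonempty proper set $S\notin\mathcal F$. It contains two colors, all its nonempty proper subsets lie in $\mathcal F$, and $\mathcal F\cup\{S\}$ is admissible. We claim that
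$$\mu(\mathcal F)\le2\mu(\mathcal F\cup\{S\})+C(\log N)^{(n-2)/2}\eta(\Delta).\tag{9}$$
At most $2^n$ applications of (9) complete the proof. To prove (9), take $Z$ as in the definition of $\mu(\mathcal F)$ and split it along $S$.

**The small singular values.** Let $F\in\mathcal F$. If $F\subseteq S$ or $F\subseteq S^c$, then $\|Z^+\|_F\le1$ by Lemma B.2. In the remaining case, $F$ cannot contain $S$, since $S\notin\mathcal F$. So $S\setminus F$ is a nonempty proper subset of $S$, and $F\setminus S$ is a nonempty subset of $F$. Both belong to $\mathcal F$, and part (3) of the lemma again gives $\|Z^+\|_F\le1$.

Thus $Z-Z^+$ has norm at most 2 along every set in $\mathcal F\cup\{S\}$, and
$$|\langle\Delta,Z-Z^+\rangle|\le2\mu(\mathcal F\cup\{S\}).$$

**The large singular values.** Assume $Z^+\ne0$, and give the mode $*$ a new color. Write $Y(\xi)=\sum_{\sigma_k>1}\xi_k\sigma_kP_k$. Define a tensor $\Delta'$ on $\{*\}\cup S^c$ by
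$$\langle\Delta',\xi\otimes Q\rangle=\langle\Delta,Y(\xi)\otimes Q\rangle.$$
Then $\langle\Delta,Z^+\rangle=\langle\Delta',W\rangle$. The tensor $W$ has at most $n-1$ modes, and the product of their dimensions is at most $N$. Its monochromatic flattenings have norm at most 1, by Lemma B.2 and the bound $\|W\|_{\{*\}}\le1$. By induction,
$$|\langle\Delta,Z^+\rangle|\le C(\log N)^{(n-3)/2}\eta(\Delta').$$
It remains to show that $\eta(\Delta')\le C\sqrt{\log N}\,\eta(\Delta)$.

**Joining two couplings.** Fix a coupling $(\xi,(g_i)_{i\in S^c})$. We use the following bound from [22, Theorem 1.5]. If $d_1\times d_2$ matrices $A_k$ satisfy $\|\sum A_kA_k^\top\|\le1$ and $\|\sum A_k^\top A_k\|\le1$, and $\xi$ is standard Gaussian, then
$$\mathbb P\Big(\Big\|\sum_k\xi_kA_k\Big\|\ge s\Big)\le(d_1+d_2)e^{-s^2/2}.$$

For a nonempty proper subset $F\subset S$, the flattening $Y(\xi)_F$ is such a series. Indeed, its two variance parameters are $\|Y\|_F^2$ and $\|Y\|_{S\setminus F}^2$, both at most 1 by Lemma B.2. Take $s=C\sqrt{\log N}$. The event $\mathcal E$ that $\|Y(\xi)\|_F\le s$ for all these $F$ then has probability at least $1-N^{-2}$.

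We now draw $(g_i)_{i\in S}$ conditionally on $(\xi,(g_i)_{i\in S^c})$. On $\mathcal E$, use the coupling from Lemma B.1 with moment $Y(\xi)/(Cs)$, which exists because $S$ contains two colors. Off $\mathcal E$, use independent Gaussians, whose moment is zero.

For each color, the new vectors of that color are conditionally independent standard Gaussians. They are therefore independent of the old vectors, and $(g_i)_{i\in V}$ is a coupling. Consequently
$$\Big|\mathbb E\Big[1_{\mathcal E}\Big\langle\Delta,\ Y(\xi)\otimes\bigotimes_{i\in S^c}g_i\Big\rangle\Big]\Big|\le Cs\,\eta(\Delta).$$

For the complementary event, the singleton bounds give $\|Y\|_2\le\|Z\|_2\le\sqrt N$. By Hölder's inequality and Gaussian moment bounds, its contribution is at most
$$\|\Delta\|_2\ \mathbb E\Big[1_{\mathcal E^c}\|Y(\xi)\|_2\prod_{i\in S^c}|g_i|\Big]\le CN\,\mathbb P(\mathcal E^c)^{1/2}\|\Delta\|_2\le C\eta(\Delta),$$
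where the last step uses (8). Taking the supremum over couplings gives the required bound on $\eta(\Delta')$. This proves (9) and Proposition A.1. ∎

## C Gaussian and arc-cosine kernels

**Proof of Proposition 3.2.** Center the ball at the origin and put $R=l/2\le1$. On its boundary, the kernel corresponds to $\kappa(t)=e^{R^2(t-1)}$. Here $a_p=e^{-R^2}R^{2p}/p!$ and $L/a_p\le e\,p!$. Proposition 3.1 gives the lower bound, after decreasing $c_p$.

For the upper bound we estimate the three errors in (4).

*The grid.* The first term of (4) tends to $T(|z|^2)$ uniformly on $|z|\le l$ as $\delta\to0$. This error can be made arbitrarily small.

*The cutoff.* By $|r(t)|\le t^{2p}$ and Cauchy–Schwarz,
$$\mathbb E\big|r(w^\top z)\big(1-\chi(w^\top z/b)\big)\big|\le C_pl^{2p}e^{-b^2/(4l^2)}=C_pl^{2p}\sqrt{d/D}.$$

*The sampling.* By (3), the second term of (4) has mean $\mathbb E[r(w^\top z)\chi(w^\top z/b)]$. Symmetrize with independent signs $\epsilon_j$, and apply the contraction principle to the functions $t\mapsto\omega(\theta_j)(\cos t-1)$. The expected supremum of the deviation over $|z|\le l$ is at most
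$$C_pb^{2p}\Big(\frac1{\sqrt n}+\frac l{bn}\,\mathbb E\Big|\sum_j\epsilon_j\theta_jw_j\Big|\Big)\le C_pb^{2p}\sqrt{\frac dD},$$
since $l\le b$ and $\mathbb E\theta^2<\infty$. Some realization meets this bound, and $b^{2p}=l^{2p}(2\log(D/d))^p$. ∎

**Proof of Proposition 3.3.** Put $d'=d-3$. For $x,y\in S^{d'-1}$, the unit vectors $(1,1,0,x)/\sqrt3$ and $(1,0,1,y)/\sqrt3$ have inner product $(1+x^\top y)/3$. So an approximation of $k$ yields an approximation of $\tilde\kappa(x^\top y)$ with the same rank and error, where $\tilde\kappa(t)=\kappa((1+t)/3)$. The coefficients of $\tilde\kappa$ are nonnegative, those of degree at most $q$ are positive, and $\tilde\kappa'(1)<\infty$.

Let $c'=\min(1,c_2,\dots,c_q)$, with the constants of Proposition 3.1. If $c$ is small enough, then $d\le D\le cd^q$ implies $d'\ge1/c'$ and $D\le c'd'^q$. Take the least $p\ge2$ with $D\le c'd'^p$, and put $D'=\max(D,d'^{\,p-1})$. Then
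$$p\le q,\qquad d'^{\,p-1}\le D'\le c'd'^p,\qquad D\le D'\le D/c'.$$
Apply Proposition 3.1 to $\tilde\kappa$, $d'$ and $D'$, and use $E_D\ge E_{D'}$. ∎

**The matching upper bound.** Consider the Gaussian kernel on a fixed ball, or $\kappa_0$, $\kappa_1$ or $t^q$ on the sphere. The canonical feature map $\Psi$ is bounded and $\frac12$-Hölder, with constants independent of $d$. By Dudley's bound, the set $A=\{\pm\Psi(x)\pm\Psi(y)\}$ has Gaussian width $w(A)\le C\sqrt d$.

A standard Gaussian matrix $\Gamma$ with $D$ rows satisfies [23]
$$\mathbb E\sup_{a\in A}\big|\,|\Gamma a|-\sqrt D\,|a|\,\big|\le Cw(A).$$
We apply this after approximating $\Psi$ uniformly by a finite-dimensional projection. By polarization, the features $\Gamma\Psi(x)/\sqrt D$ give $E_D\le C\sqrt{d/D}$ for $D\ge d$.
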